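# The Gap Between Two-Sample and Goodness-of-Fit Testing under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much harder two-sample testing can be than goodness-of-fit testing under local differential privacy. For every convex class of distributions on $d$ symbols and every metric, we construct an interactive permutation test whose effective sample size is at most quadratic in that of goodness-of-fit testing, up to a factor $\log d$. For $L_1$-separation $\rho$ we determine the worst case up to constants. If goodness-of-fit testing costs $k/\rho^2$, then two-sample testing costs at most $\min(k^2\log d,d)/\rho^2$, and some convex class attains this bound. Without interaction the worst case is $d/\rho^2$, even for constant $k$. A gap also arises in a classical problem. For densities bounded by $A$ on the unit ball of $\mathbb R^q$, $q\ge2$, compared on half-spaces, goodness-of-fit testing has bounded cost. Two-sample testing has cost of order $\log A$ with interaction, and $A^{q-1}$ with shared randomness alone.

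## 1 Introduction

### 1.1 Background

Local differential privacy (LDP) requires each individual to randomise their own datum before anyone else sees it (Kasiviswanathan et al., 2011; Duchi et al., 2018). Goodness-of-fit testing of multinomials is well understood in this model. Shared randomness improves the minimax rate (Acharya et al., 2021), and at fixed error probabilities sequential interaction brings no further gain (Amin et al., 2020; Berrett and Butucea, 2020; Acharya et al., 2022).

Two-sample testing has been studied by Canonne and Sun (2024), Mun et al. (2025) and Kent et al. (2025). Lemma 4 of Kent et al. shows, for any class of distributions and any metric, that it is at least as hard as goodness-of-fit testing. In their multinomial and Sobolev models the two problems have the same rates, up to logarithmic factors. They point out that this differs from the non-private case, where the two multinomial problems need order $d^{2/3}$ and $d^{1/2}$ observations at constant $L_1$-separation.

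This raises the question of whether their lemma has a converse. A goodness-of-fit mechanism may be designed around the null distribution, whereas a two-sample mechanism does not know it. We determine how much this knowledge can be worth. We have not found the question posed in the literature.

The closest earlier work concerns estimation. Feldman (2017) uses multiplicative weights to reduce search problems to decision problems in the statistical query model, which is polynomially equivalent to LDP (Kasiviswanathan et al., 2011). Our upper bound follows this idea. Chen and Rakhlin (2025) give related general bounds for locally private learning. These works do not compare the two testing problems. Our contributions are the sharp form of that comparison and the matching lower bounds.

### 1.2 Contributions

1. For every convex class and every metric, we turn a family of goodness-of-fit mechanisms into one interactive two-sample test (Section 3). Only one of the two samples pays the quadratic cost.

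2. For $L_1$-separation we show that both the square and the logarithm are necessary (Section 4). On the extremal class, two-sample testing can be as hard as estimation. The proof uses a soft-covering lemma that holds for all interactive mechanisms simultaneously.

3. For the half-space distance between bounded densities, we obtain the sharp dependence on the density bound (Section 5). Here interaction is exponentially more efficient than shared randomness.

| Setting | Goodness-of-fit | Two-sample, interactive | Two-sample, non-interactive |
|---|---|---|---|
| All multinomials, $L_1$ (known) | $d/\rho^2$ | $d/\rho^2$ | $d/\rho^2$ |
| Worst convex class, $L_1$ | at most $k/\rho^2$ | $(k^2\log d\wedge d)/\rho^2$ | $d/\rho^2$ |
| Densities bounded by $A$, half-spaces, fixed $\rho$ | $1$ | $\log A$ | $A^{q-1}$ |

*Table 1: Order of the required effective sample size $n\varepsilon^2$. Shared randomness is allowed throughout, and no logarithmic factors are suppressed.*

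### 1.3 Notation

We write $[d]=\{1,\dots,d\}$, always with $d\ge2$, and $a\wedge b=\min(a,b)$. Distributions on $[d]$ are identified with vectors. A *query* is a function $u$ with values in $[-1,1]$, and $\langle u,\Delta\rangle=\int u\,\mathrm d\Delta$. A *kernel* is a positive semi-definite matrix $K$ with diagonal entries at most one. We write $\|\Delta\|_K=(\Delta^TK\Delta)^{1/2}$, so that $\|\Delta\|_K\le\|\Delta\|_1$.

The error probabilities $\alpha,\beta>0$ are fixed, with $\alpha+\beta\le1/2$. The constants $c,C$, and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $\alpha$ and $\beta$ unless stated otherwise.

## 2 Problem Setup

### 2.1 Local Differential Privacy with Two Samples

Fix $\varepsilon\in(0,1]$. Let $X_1,\dots,X_{n_1}\sim P_X$ and $Y_1,\dots,Y_{n_2}\sim P_Y$ be independent, with $n_1\le n_2$. Put $N_1=n_1\varepsilon^2$ and $N_2=n_2\varepsilon^2$.

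The individuals report once each, in a fixed order chosen by the statistician. The $i$-th individual sees a history $H_i$, consisting of a shared data-independent random variable and all earlier reports. Holding the datum $x$, they release a view drawn from $Q_i(\cdot\mid x,H_i)$, where
$$Q_i(S\mid x,H_i)\le e^\varepsilon Q_i(S\mid x',H_i)\qquad\text{for all }S,x,x'.$$
Such a mechanism is *interactive*. It is *non-interactive* if each $Q_i$ depends on $H_i$ only through the shared variable. The *transcript* consists of the shared variable and all the views.

Kent et al. (2025) let the two samples report in pairs, and do not allow shared randomness in their non-interactive model. Our lower bounds therefore apply to both of their models. When $n_1=n_2$, our interactive tests also fit their order at the cost of a constant factor, since an individual may release shared randomness or a constant.

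### 2.2 The Two Testing Problems

Let $\mathcal P$ be a class of distributions with a metric $D$, and let $\rho>0$. For $P_X,P_Y\in\mathcal P$, the two-sample problem is
$$\mathrm H_0:P_X=P_Y\quad\text{vs}\quad\mathrm H_1:D(P_X,P_Y)\ge\rho.\tag{1}$$
A mechanism and a test *solve* it if the worst-case type-I and type-II errors are at most $\alpha$ and $\beta$. Let $T_{\mathrm I}(\rho)$ and $T_{\mathrm{NI}}(\rho)$ be the least value of $n\varepsilon^2$ for which (1) can be solved with $n_1=n_2=n\ge1$, interactively and non-interactively respectively.

In the goodness-of-fit problem, $P_Y$ is a known $P_0\in\mathcal P$ and there is no second sample. Let $G(\rho)$ be the least $n_1\varepsilon^2$ for which this problem can be solved for every $P_0\in\mathcal P$, by an interactive mechanism that may depend on $P_0$. Simulating the second sample, as in Kent et al. (2025, Lemma 4), gives
$$G(\rho)\le T_{\mathrm I}(\rho)\le T_{\mathrm{NI}}(\rho).\tag{2}$$

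## 3 General Bounds

### 3.1 Separation Criteria

We pass between tests and kernels using two lemmas, proved in Appendix A. The first extracts a kernel from a goodness-of-fit mechanism. It uses the information matrix under the null, as in Berrett and Butucea (2020).

**Lemma 1.** *Let $\mathcal P$ be a class on $[d]$ with $G(\rho)<\infty$. For each $R\in\mathcal P$ there is a finitely supported distribution $\mu_R$ on queries such that $K_R=\mathbb E_{u\sim\mu_R}[uu^T]$ satisfies*
$$\|P-R\|_{K_R}^2\ge\frac1{24\,G(\rho)}\qquad\text{for all }P\in\mathcal P\text{ with }D(P,R)\ge\rho.$$

**Lemma 2.** *Let $K$ be a kernel and $\gamma\in(0,2]$. If $N_1\ge C/\gamma^2$, there is a non-interactive test, calibrated by permutation, with level $\alpha$ and power at least $1-\beta/2$ whenever $\|P_X-P_Y\|_K\ge\gamma$.*

Thus the two problems have the same cost when one kernel serves for every null.

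**Remark 1 (When there is no gap).** Suppose that $D$ comes from a norm, and that for some $R\in\mathcal P$ and $\kappa>0$ we have $R+\kappa(P-P')\in\mathcal P$ for all $P,P'\in\mathcal P$. Lemma 1 at separation $\kappa\rho$, followed by Lemma 2, gives $T_{\mathrm{NI}}(\rho)\lesssim\kappa^2G(\kappa\rho)$ whenever $\mathrm H_1$ is non-empty. For all multinomials under $L_1$-separation we may take $\kappa=1/d$. Then $\kappa$ cancels, because $G(r)\lesssim d/r^2$ at every scale $r\le 2$. This explains the first row of Table 1.

### 3.2 A Converse for Convex Classes

Write $\Lambda=\min_R\max_{P\in\mathcal P}\mathrm{KL}(P,R)$, where the minimum is over all distributions on $[d]$. Taking $R$ uniform shows that $\Lambda\le\log d$.

**Theorem 3.** *Let $\mathcal P$ be a closed convex class on $[d]$, let $D$ be any metric on $\mathcal P$, and put $G=G(\rho/2)$.*

*(i) An interactive permutation test solves (1) whenever $N_1\ge CG$ and $N_2\ge C(G+G^2\Lambda)$. In particular,*
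$$T_{\mathrm I}(\rho)\lesssim G+G^2\log d.$$

*(ii) Suppose that $D$ comes from a norm that dominates $\|\cdot\|_1$. Then it suffices that $N_1\ge CG$ and*
$$N_2\ge C\,G^2\rho^2\log d.$$

The proof is in Appendix C.1. The first sample need only be as large as for goodness-of-fit testing. The second pays for finding a suitable kernel. Convexity cannot be dropped: Remark 3 gives a non-convex class with $G(\rho/2)\lesssim1/\rho^2$ and $T_{\mathrm I}(\rho)\gtrsim d/\rho^2$.

**Remark 2 (Comparison with estimation).** The proof of (ii) also estimates $P_Y$ to within $\rho/2$. So for any convex class, locally private estimation in $L_1$ costs at most order $G^2\rho^2\log d$. Without privacy, Gerber and Polyanskiy (2024) observe a similar quadratic relation in several models. Jia and Polyanskiy (2025) prove one for orthosymmetric convex sets in the Gaussian sequence model. No symmetry is needed here.

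### 3.3 Testing Procedure

Take $\mu_R$ and $K_R$ from Lemma 1 at separation $\rho/2$. Put $\gamma=(24G)^{-1/2}$ and $c_\varepsilon=(e^\varepsilon+1)/(e^\varepsilon-1)\le3/\varepsilon$. Given a query $u$, *randomised response* releases the $\{\pm c_\varepsilon\}$-valued variable with mean $u(x)$, which satisfies $\varepsilon$-LDP.

The following learning routine takes a closed convex set $\mathcal C\subseteq\mathcal P$ and $n$ fresh individuals from the second sample.

1. For $i=1,\dots,n$:
   - the online algorithm of Lemma 6 proposes $R_i\in\mathcal C$, and a query $u_i\sim\mu_{R_i}$ is drawn;
   - the next individual releases the randomised response $W_i$ to $u_i$;
   - the online algorithm receives the vector $(\langle u_i,R_i\rangle-W_i)u_i$.
2. Return $\hat R$, chosen uniformly from $R_1,\dots,R_n$.

For (i) we run the routine once with $\mathcal C=\mathcal P$. For (ii) we run it on a sequence of shrinking $L_1$-balls. We then apply the test of Lemma 2 to fresh individuals from both samples, with kernel $K_{\hat R}$ and separation $\gamma/2$.

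The vector in Step 1 has conditional mean $K_{R_i}(R_i-P_Y)$. Since the kernel changes at each step, this need not be the gradient of any fixed function. Its inner product with $R_i-P_Y$, however, is exactly the quantity we need to make small, so a regret bound suffices.

## 4 Discrete Case

In this section $D$ is the $L_1$-distance. Let $\mathfrak C$ be the collection of all closed convex classes on $[d]$ with $G(\rho/2)\le k/\rho^2$.

**Theorem 4.** *There is a constant $k_0$ such that the following hold for all $k\ge k_0$, $d\ge2$ and $\rho\in(0,1/8]$.*

*(i) The worst-case costs are*
$$\sup_{\mathcal P\in\mathfrak C}T_{\mathrm I}(\rho)\asymp\frac{k^2\log d\wedge d}{\rho^2},\qquad\sup_{\mathcal P\in\mathfrak C}T_{\mathrm{NI}}(\rho)\asymp\frac d{\rho^2}.$$

*(ii) There is a class in $\mathfrak C$ on which every interactive solution of (1) has*
$$N_1\gtrsim\frac d{\rho^2}\qquad\text{or}\qquad N_2\gtrsim\frac{(k^2\wedge d)\log d}{\rho^2},$$
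*and every non-interactive solution has $N_1\gtrsim d/\rho^2$, whatever the value of $n_2$.*

The upper bounds follow from Theorem 3(ii) and from Lemma 2 with $K$ the identity. The lower bounds are proved in Appendix B.1.

For $k\le d^{1/2}$, the theorem says that in the worst case one cannot improve on the better of two strategies. One may ignore the structure of the class, or one may estimate $P_Y$ and then test against the estimate. In contrast to the rates of Kent et al. (2025), the larger sample now matters polynomially. Raising $N_2\rho^2$ to order $k^2\log d$ lowers the required $N_1\rho^2$ to order $k$.

The extremal class resembles the masked parity problem of Kasiviswanathan et al. (2011). Each extreme point has a small *key* component and a *signal* component, and the key determines the direction of the signal. A proposed key can be checked at cost $k/\rho^2$, but learning the key costs $k^2\log d/\rho^2$. Two points need care. Goodness-of-fit testing must remain easy on the whole convex hull. Also, partial knowledge of the key must be useless, even to a mechanism designed for this particular class.

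## 5 Continuous Case

Let $q\ge2$ and let $U$ be the uniform distribution on the unit ball $\mathbb B\subset\mathbb R^q$. For $A\ge2$, consider
$$\mathcal P_A=\{P:\mathrm dP/\mathrm dU\le A\},\qquad D(P,P')=\sup_{E\text{ a half-space}}|P(E)-P'(E)|.$$
The alternative in (1) now says that some linear classifier tells the two populations apart.

**Theorem 5.** *There is $\rho_0>0$, depending only on $q$, such that for fixed $\rho\in(0,\rho_0]$ and all $A\ge2$,*
$$G(\rho)\asymp1,\qquad T_{\mathrm I}(\rho)\asymp\log A,\qquad T_{\mathrm{NI}}(\rho)\asymp A^{q-1}.$$
*The constants may depend on $q$ and $\rho$. The non-interactive lower bound on $N_1$ holds for every $n_2$.*

The proof is in Appendices B.2 and C.2. It shows that the factor $\Lambda$ in Theorem 3(i) is needed in a standard problem. Without privacy the cost does not depend on $A$, because half-spaces form a Vapnik–Chervonenkis class. Under LDP, letting $A\to\infty$ shows that no finite sample size suffices for unrestricted densities, although goodness-of-fit testing remains easy.

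The non-interactive hardness is related to that of learning half-spaces privately in high dimension (Daniely and Feldman, 2019), and to the small discrepancy of some matrices of sign-rank three (Hatami et al., 2020). We obtain the sharp exponent in fixed dimension by a Fourier argument of the kind used in geometric discrepancy theory.

## 6 Conclusion

For convex classes and interactive mechanisms, inequality (2) has a converse that is quadratic and carries one logarithm. Neither feature can be improved. Under $L_1$-separation, dropping convexity or interaction leaves nothing better than the bound for unrestricted multinomials.

Several questions remain. We have not optimised the dependence on $\alpha$ and $\beta$, or on $\rho$ in Theorem 5. Our non-interactive upper bounds use shared randomness, and the exact rates without it may be larger. The extremal class of Theorem 4 is random, and an explicit one would be of interest. Finally, our procedure needs access to the distributions $\mu_R$, and we make no claim about its computational cost.

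# Appendices

Appendix A proves the separation criteria. Appendices B and C prove the lower and upper bounds. Appendix D contains the regret bound and the soft-covering lemma.

## A Separation Criteria

### A.1 Information Inequalities and Proof of Lemma 1

Fix a point $x_*$ of the sample space. Given $H_i$, put $\nu_i=Q_i(\cdot\mid x_*,H_i)$. The privacy constraint lets us write
$$Q_i(\mathrm dz\mid x,H_i)=\{1+g_i(z,x)\}\,\nu_i(\mathrm dz),\qquad e^{-\varepsilon}\le1+g_i\le e^\varepsilon.$$
Thus $|g_i|\le2\varepsilon$, $g_i(\cdot,x_*)=0$ and $\int g_i(z,x)\,\nu_i(\mathrm dz)=0$.

Let $\mathbb Q$ and $\mathbb Q'$ be the laws of the transcript under two pairs of distributions. Let $\Delta_i$ be the difference between the two laws of the $i$-th datum. The chain rule and the bound $\mathrm{KL}\le\chi^2$ give
$$\mathrm{KL}(\mathbb Q,\mathbb Q')\le3\sum_i\mathbb E_{\mathbb Q}\int\langle g_i(z,\cdot),\Delta_i\rangle^2\,\nu_i(\mathrm dz).\tag{3}$$
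In particular, as in Duchi et al. (2018),
$$\mathrm{KL}(\mathbb Q,\mathbb Q')\le12\varepsilon^2\sum_i\|\Delta_i\|_1^2.\tag{4}$$

If a testing problem is solved, any mixture of null laws and any mixture of alternative laws are at total variation distance at least $1/2$. By Pinsker's inequality, their Kullback–Leibler divergence is then at least $1/2$.

For a non-interactive mechanism, the law of $(g_i,\nu_i)$ does not depend on the data distribution. Let $(P_h',P_h)$ be a random alternative, and compare it in (3) with the null $(P_h,P_h)$. Averaging over $h$ shows that every non-interactive solution of (1) satisfies
$$24N_1\sup_u\mathbb E_h\langle u,P_h'-P_h\rangle^2\ge1,\tag{5}$$
where the supremum is over queries.

*Proof of Lemma 1.* Take a mechanism that solves the goodness-of-fit problem at $R$ with $n=G(\rho)/\varepsilon^2$ individuals. With expectations under $R$, define
$$K_R=\frac1{4n\varepsilon^2}\sum_{i=1}^n\mathbb E\int g_i(z,\cdot)g_i(z,\cdot)^T\,\nu_i(\mathrm dz).$$
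This is an average of elements of the compact set $\{uu^T:u\in[-1,1]^d\}$. By Carathéodory's theorem it is a finite convex combination of them, which defines $\mu_R$. For any alternative $P$, inequality (3) gives $1/2\le12n\varepsilon^2\|P-R\|_{K_R}^2$. ∎

### A.2 Proof of Lemma 2

We combine random hyperplane rounding (Goemans and Williamson, 1995) with Levin's work investment strategy (see Goldreich, 2017).

**Step 1 (One query).** Let $n$ individuals from each sample give randomised responses to a query $u$, and let $V$ be the absolute difference of the two sample means. The permutation test based on $V$ at level $\alpha'$, with $B=\lceil1/\alpha'\rceil$ random permutations, is valid by exchangeability. It rejects whenever $V$ exceeds all $B$ permuted values.

Suppose that $|\langle u,P_X-P_Y\rangle|\ge\tau$. We apply Hoeffding's inequality, which also holds for sampling without replacement (Hoeffding, 1963). The event $V\le\tau/2$ has probability at most $2e^{-cn\varepsilon^2\tau^2}$, and so does the event that a given permuted value is at least $\tau/2$. Hence $n\ge C\log(2/\alpha')/(\varepsilon\tau)^2$ gives power at least $1-\beta/4$.

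**Step 2 (Random queries).** Put $\Delta=P_X-P_Y$ and suppose that $\|\Delta\|_K\ge\gamma$. Raising the diagonal of $K$ to one can only increase $\|\Delta\|_K$. We may therefore write $K(x,y)=\varphi_x^T\varphi_y$ with unit vectors $\varphi_x$.

For a standard Gaussian vector $\xi$, let $u_\xi(x)=\operatorname{sign}(\xi^T\varphi_x)$ and $F=\langle u_\xi,\Delta\rangle$. Then
$$\mathbb E[F\xi]=(2/\pi)^{1/2}\sum_x\Delta(x)\varphi_x,$$
a vector of length $(2/\pi)^{1/2}\|\Delta\|_K$. Projecting onto its direction and applying Hölder's inequality gives $\mathbb E|F|^{3/2}\ge(\gamma/2)^{3/2}$.

Let $\tau_j=c_02^j\gamma$ for $j\ge0$. If $\mathbb P(|F|\ge\tau_j)<2^{-7j/4-1}$ for every $j$, then
$$\mathbb E|F|^{3/2}\le\tau_0^{3/2}+\sum_{j\ge0}\tau_{j+1}^{3/2}2^{-7j/4}\le C(c_0\gamma)^{3/2}.$$
This is impossible for a small absolute constant $c_0$. So $\mathbb P(|F|\ge\tau_j)\ge2^{-7j/4-1}$ for some $j$, and $\tau_j\le2$ because $|F|\le2$.

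**Step 3 (Combining the tests).** For each $j$ with $\tau_j\le2$, draw $m_j=\lceil C2^{7j/4}\rceil$ independent queries $u_\xi$. Apply Step 1 to each, on fresh individuals, with $\tau=\tau_j$ and $\alpha'=\alpha2^{-j-1}/m_j$. Reject if any of these tests rejects.

The level is at most $\alpha$. For the index $j$ of Step 2, some query has $|F|\ge\tau_j$ with probability at least $1-\beta/4$, so the power is at least $1-\beta/2$. The number of individuals used from each sample is at most
$$C\sum_{j\ge0}\frac{2^{7j/4}(j+1)}{4^j\varepsilon^2\gamma^2}\lesssim\frac1{\varepsilon^2\gamma^2}.\qquad∎$$

## B Lower Bounds

### B.1 Proof of Theorem 4 Lower Bound

It suffices to prove (ii). If $d$ is below a large constant $d_0$, take all distributions on two symbols. Lemma 2 gives $G(\rho/2)\lesssim1/\rho^2$, and (4) gives $N_1\gtrsim1/\rho^2\gtrsim d/\rho^2$. From now on let $d\ge d_0$.

**Step 1 (Construction).** Let $\theta=10^{-3}$, and let $C_1\ge1$ be the constant found in Step 2. Put
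$$\ell=\Big\lfloor\frac{k\wedge d^{1/2}}{C_1}\Big\rfloor,\qquad m=\Big\lfloor\frac d{4\ell}\Big\rfloor,\qquad b=\Big\lfloor\frac d4\Big\rfloor,\qquad M=\lceil d^{\theta\ell/10}\rceil.$$
For $k_0$ and $d_0$ large, we have $\ell\ge200/\theta$, $m\ge d^{1/3}$ and $b\ge d/5$. In particular $M\ge d^{20}$.

The alphabet is the disjoint union of $\{x_*\}$, $[\ell]\times[m]$ and $[b]\times\{\pm1\}$, which has at most $d$ symbols. For a key $\mathbf z\in[m]^\ell$ and a signal $\chi\in[-1,1]^b$, let $P_{\mathbf z,\chi}$ put

- mass $\rho/(8\ell)$ on each $(j,z_j)$, $j\in[\ell]$;
- mass $\rho\{1+s\chi(y)\}/(2b)$ on each $(y,s)\in[b]\times\{\pm1\}$;
- mass $1-9\rho/8$ on $x_*$.

If $\chi\in\{\pm1\}^b$, then $\|P_{\mathbf z,\chi}-P_{\mathbf z,0}\|_1=\rho$.

Draw $\omega_a=(\mathbf z_a,\chi_a)$, $a\in[M]$, independently from the uniform law $\pi$ on $[m]^\ell\times\{\pm1\}^b$. Let
$$\mathcal P=\operatorname{conv}\{P_{\mathbf z_a,\chi_a},\,P_{\mathbf z_a,0}:a\in[M]\}.$$
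Consider the event that, for all $a\ne a'$,
$$\mathbf z_a\text{ and }\mathbf z_{a'}\text{ agree in at most }\theta\ell\text{ places},\qquad|\chi_a^T\chi_{a'}|\le\theta b.\tag{6}$$
It fails with probability at most $M^2(2^\ell m^{-\theta\ell}+2e^{-\theta^2b/2})$. This is below $1/10$ for $d_0$ large, since $2^\ell m^{-\theta\ell}\le d^{-\theta\ell/4}$ and $\log M\lesssim d^{1/2}\log d$.

**Step 2 (Goodness-of-fit is easy on the convex hull).** Assume (6). Represent $P\in\mathcal P$ by weights $q_a$ on $P_{\mathbf z_a,\chi_a}$ and $p_a-q_a$ on $P_{\mathbf z_a,0}$. Here $p$ is a probability vector and $0\le q_a\le p_a$. Fix such weights $(p^0,q^0)$ for the null $P_0$.

Let $u_a(y,s)=s\chi_a(y)$ on $[b]\times\{\pm1\}$, and $u_a=0$ elsewhere. At most $160$ indices have $p_a^0\ge1/160$, so
$$K=\frac12I+\frac1{320}\sum_{a:\,p_a^0\ge1/160}u_au_a^T$$
is a kernel.

Suppose that $\Delta=P-P_0$ has $\|\Delta\|_1\ge\rho/2$. The key symbols contribute at most $\rho/4$ to this norm, and $x_*$ contributes nothing. With $v=q-q^0$ we have $\|v\|_1\le2$, and so
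$$\frac1{16}\le\Big(\frac1b\Big\|\sum_av_a\chi_a\Big\|_1\Big)^2\le\frac1b\Big\|\sum_av_a\chi_a\Big\|_2^2\le\|v\|_2^2+4\theta\le2\|v\|_\infty+4\theta.$$
Hence $|v_a|\ge1/40$ for some $a$. There are two cases.

- If $p_a^0\ge1/160$, then $u_a$ appears in $K$, and $|\langle u_a,\Delta\rangle|\ge\rho(1/40-2\theta)\ge\rho/50$.
- Otherwise $q_a^0<1/160$, which forces $p_a\ge q_a\ge1/40$. The total of $\Delta$ over the $\ell$ symbols of the key $\mathbf z_a$ is then at least $(\rho/8)(3/160-2\theta)\ge\rho/500$. Thus $\|\Delta\|_2\ge\rho/(500\ell^{1/2})$.

In both cases $\|\Delta\|_K\gtrsim\rho/\ell^{1/2}$. Lemma 2, with the second sample simulated from $P_0$, gives $G(\rho/2)\le C_1\ell/\rho^2\le k/\rho^2$. So $\mathcal P\in\mathfrak C$.

**Step 3 (Independent key and signal).** Fix an interactive mechanism, and suppose that for a small constant $c$,
$$N_1\rho^2\le cd\qquad\text{and}\qquad N_2\rho^2\le c\,\ell^2\log d.\tag{7}$$
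For $\omega=(\mathbf z,\chi)$, let $\mathbb Q^0_\omega$ and $\mathbb Q^1_\omega$ be the laws of the transcript $\mathbf Z$ under $(P_{\mathbf z,0},P_{\mathbf z,0})$ and $(P_{\mathbf z,\chi},P_{\mathbf z,0})$ respectively. We first take $\omega\sim\pi$.

Under $\mathbb Q_\omega^0$ the transcript is independent of $\chi$. For a fixed query $u$,
$$\langle u,P_{\mathbf z,\chi}-P_{\mathbf z,0}\rangle=\frac\rho b\sum_y\chi(y)\,\frac{u(y,1)-u(y,-1)}2\tag{8}$$
has second moment at most $\rho^2/b$. So (3) gives $\mathbb E_\pi\mathrm{KL}(\mathbb Q_\omega^0,\mathbb Q_\omega^1)\le12N_1\rho^2/b\le60c$. For small $c$, convexity and Pinsker's inequality yield
$$\mathrm{TV}(\mathbb E_\pi\mathbb Q_\omega^0,\mathbb E_\pi\mathbb Q_\omega^1)\le1/10.\tag{9}$$

Next we bound the mutual information. The coordinates of $\omega$ are independent, so $I(\omega;\mathbf Z)\le\sum_jI(\omega^{(j)};\mathbf Z\mid\omega^{(-j)})$. Each term is at most the largest divergence caused by changing that coordinate. A key coordinate moves both distributions by $\rho/(4\ell)$ in $L_1$. A signal coordinate moves only $P_X$, by at most $2\rho/b$. By (4), under either hypothesis,
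$$I(\omega;\mathbf Z)\le\frac{2N_2\rho^2}\ell+\frac{48N_1\rho^2}b\le2c\,\ell\log d+240c.\tag{10}$$

**Step 4 (Passing to the class $\mathcal P$).** By (7), we have $16(N_1+N_2)\rho^2\le d^2$ for small $c$. Apply Lemma 7 with $L=M^{1/4}$ to the null family and to the alternative family. This gives variables $S_0$ and $S_1$ that do not depend on the mechanism, with expectations at most $Cd^4M^{-1/4}\le C/d$.

Also, expanding the square in (8) shows that
$$\sup_u\frac1M\sum_a\langle u,P_{\mathbf z_a,\chi_a}-P_{\mathbf z_a,0}\rangle^2\le\frac{\rho^2}{b^2}\sum_{y,y'}\Big|\frac1M\sum_a\chi_a(y)\chi_a(y')\Big|.\tag{11}$$
The right side has expectation at most $\rho^2(b^{-1}+M^{-1/2})\le2\rho^2/b$. By Markov's inequality, for $d_0$ large we can fix $\omega_1,\dots,\omega_M$ so that (6) holds, $S_0,S_1\le1/100$, and (11) is at most $20\rho^2/b$.

**Step 5 (Conclusion).** We have $\log L\ge\theta\ell\log(d)/40$. For $c$ small and $d_0$ large, (10) therefore gives $\{I(\omega;\mathbf Z)+1\}/\log L\le1/100$. By Lemma 7, $M^{-1}\sum_a\mathbb Q^j_{\omega_a}$ is within $3/100$ of $\mathbb E_\pi\mathbb Q^j_\omega$ in total variation, for $j=0,1$.

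Together with (9), this gives a mixture of nulls and a mixture of alternatives from $\mathcal P$ at distance less than $1/2$. So no mechanism satisfying (7) solves (1). Since $\ell\asymp k\wedge d^{1/2}$, the interactive claim follows. The non-interactive claim follows from (5) and (11). ∎

**Remark 3 (Convexity is needed).** Let $d\ge5$, and let $b\asymp d$ be a power of two with $2\le b<d/2$. Remove the keys, moving their mass to $x_*$. Let the class consist of the distributions $P_{\chi_a}$, where the $\chi_a$ are the rows of a $b\times b$ Hadamard matrix. Distinct members are at $L_1$-distance $\rho$, and the kernel $u_au_a^T$ gives $G(\rho/2)\lesssim1/\rho^2$.

Now draw a uniformly random equal pair, or a uniformly random distinct pair. By (3), (8) and orthogonality, the divergence from the law with $\chi=0$ in both samples to either mixture is at most $24N_2\rho^2/b$. Hence $T_{\mathrm I}(\rho)\gtrsim d/\rho^2$.

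### B.2 Proof of Theorem 5 Lower Bound

Constants here may depend on $q$, and we take $\rho_0\le1/2$. Applying (4) to $U$ and the uniform law on a half-ball gives $N_1\gtrsim1$ in all three problems. We may therefore assume that $A$ is large.

**Step 1 (Construction).** Let $\phi$ be smooth and supported in $[-1,1]$, with $\phi^{(q-1)}(0)\ne0$. Scale it so that $\psi=\phi^{(q)}$ satisfies $|\psi|\le1$. Then $\int\psi=0$ and
$$|\hat\psi(r)|^2\lesssim1\wedge|r|^{2q}\le|r|^{q-1}.$$

Let $w=C/A\le1/4$, and let $h=(\mathbf e,t)$ be uniform on $\mathbb S^{q-1}\times[-1/4,1/4]$. Put
$$\psi_h(x)=w^{-1}\psi\big((\mathbf e^Tx-t)/w\big),\qquad E_h=\{x:|\mathbf e^Tx-t|\le w\}.$$
The density $f$ of $\mathbf e^TX$ under $U$ is Lipschitz and bounded away from zero on $[-1/2,1/2]$. Hence $U(E_h)\asymp w$ and $\langle\psi_h,U\rangle=O(w)$. Define
$$\frac{\mathrm dP_h}{\mathrm dU}=\frac12+\frac{\mathbb 1_{E_h}}{2U(E_h)},\qquad\frac{\mathrm dP_h'}{\mathrm dU}=\frac{\mathrm dP_h}{\mathrm dU}+c_1\big(\psi_h-\langle\psi_h,U\rangle\big).$$
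For $c_1$ small and $C$ large, both distributions lie in $\mathcal P_A$.

The difference $\Delta_h=P_h'-P_h$ gives the half-space $\{\mathbf e^Tx>t\}$ the mass
$$c_1\int_0^1\psi(s)f(t+ws)\,\mathrm ds+O(w)=-c_1\phi^{(q-1)}(0)f(t)+O(w).$$
So $D(P_h',P_h)\ge\rho_0$ for some $\rho_0>0$ and all large $A$.

**Step 2 (Non-interactive mechanisms).** For a query $u$, put $v=(u-\langle u,U\rangle)\mathbb 1_{\mathbb B}$. Then $\langle u,\Delta_h\rangle=c_1\int v\psi_h\,\mathrm dU$. As a function of $t\in\mathbb R$, the right side has Fourier transform proportional to $\hat v(r\mathbf e)\hat\psi(-wr)$. Plancherel's theorem and polar coordinates give
$$\mathbb E_h\langle u,\Delta_h\rangle^2\lesssim\int_{\mathbb S^{q-1}}\int_{\mathbb R}|\hat v(r\mathbf e)|^2|wr|^{q-1}\,\mathrm dr\,\mathrm d\mathbf e\asymp w^{q-1}\|v\|_2^2\lesssim A^{1-q}.\tag{12}$$
By (5), every non-interactive solution has $N_1\gtrsim A^{q-1}$.

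**Step 3 (Interactive mechanisms).** Let $\mathbb Q_*$ be the law of the transcript when all data equal $x_*$. Let $\mathcal L_h$ be the density, with respect to $\mathbb Q_*$, of its law under $(P_h,P_h)$. Under $\mathbb Q_*$, each factor of $\mathcal L_h$ has conditional second moment at most $1+4\varepsilon^2$. So $\mathbb E_*\mathcal L_h^2\le e^{8N_2}$.

The law $\mathbb Q_*$ does not depend on $h$, and $|\langle g_i,\Delta_h\rangle|\le4\varepsilon$. The Cauchy–Schwarz inequality and (12) give
$$\mathbb E_h\mathbb E_*\Big[\mathcal L_h\int\langle g_i,\Delta_h\rangle^2\mathrm d\nu_i\Big]\le e^{4N_2}\Big(\mathbb E_h\mathbb E_*\int\langle g_i,\Delta_h\rangle^4\mathrm d\nu_i\Big)^{1/2}\lesssim e^{4N_2}\varepsilon^2A^{(1-q)/2}.$$
By (3), any solution has $N_1e^{4N_2}\gtrsim A^{(q-1)/2}$. Since $N_1\le N_2$, this forces $N_2\gtrsim\log A$. ∎

## C Upper Bounds

### C.1 Proof of Theorem 3

We may assume that $G$ is finite and $\mathrm H_1$ is non-empty. Then $\gamma\le2$ by Lemma 1. The final test uses fresh individuals, so it has level $\alpha$ conditionally on $\hat R$. It remains to bound the type-II error.

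**Step 1 (The learning routine).** Suppose that $P_Y\in\mathcal C$, and that Lemma 6 applies to $\mathcal C$ with constant $\Lambda'$. The vector $\zeta_i=(\langle u_i,R_i\rangle-W_i)u_i$ satisfies $\|\zeta_i\|_\infty\le4/\varepsilon$. Conditionally on the earlier steps,
$$\mathbb E\langle\zeta_i,R_i-P_Y\rangle=\mathbb E\langle u_i,R_i-P_Y\rangle^2=\|R_i-P_Y\|_{K_{R_i}}^2.$$
Taking expectations in Lemma 6 and dividing by $n$ gives
$$\mathbb E\|\hat R-P_Y\|_{K_{\hat R}}^2\le8\Big(\frac{\Lambda'}{n\varepsilon^2}\Big)^{1/2}.\tag{13}$$

**Step 2 (The learned kernel separates the samples).** Suppose that $D(P_X,P_Y)\ge\rho$ and
$$\|\hat R-P_Y\|_{K_{\hat R}}\le\gamma/2.\tag{14}$$
Lemma 1 implies that $D(\hat R,P_Y)<\rho/2$, and hence $D(\hat R,P_X)>\rho/2$. A second use of Lemma 1 gives $\|\hat R-P_X\|_{K_{\hat R}}\ge\gamma$. Therefore $\|P_X-P_Y\|_{K_{\hat R}}\ge\gamma/2$.

By Lemma 2, the final test then rejects with probability at least $1-\beta/2$, using $O(G/\varepsilon^2)$ individuals from each sample. So it suffices to obtain (14) with probability at least $1-\beta/2$.

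**Step 3 (Part (i)).** Take $\mathcal C=\mathcal P$, $\Lambda'=\Lambda$ and $n=\lceil C\Lambda/(\varepsilon^2\gamma^4)\rceil$. Then (14) follows from (13) and Markov's inequality.

**Step 4 (Part (ii)).** Let $P,R\in\mathcal P$ with $s=D(P,R)\ge\rho/2$. The point $R+\{\rho/(2s)\}(P-R)$ lies in $\mathcal P$, at distance $\rho/2$ from $R$. By Lemma 1,
$$\|P-R\|_{K_R}\ge2s\gamma/\rho.\tag{15}$$
Since $\|P-R\|_{K_R}\le\|P-R\|_1\le s$, this also shows that $\gamma\le\rho/2$.

Let $J\ge0$ be the least integer with $2^J\rho\ge2$, and choose any $\hat R_{J+1}\in\mathcal P$. For $j=J,\dots,0$, run the learning routine on
$$\mathcal C_j=\{P\in\mathcal P:\|P-\hat R_{j+1}\|_1\le2^j\rho\}$$
with $\lceil C2^{-j}\rho^2\log(d)/(\varepsilon^2\gamma^4)\rceil$ individuals, and call the output $\hat R_j$. Say that stage $j$ *succeeds* if $\|\hat R_j-P_Y\|_{K_{\hat R_j}}\le2^{j-1}\gamma$.

We have $P_Y\in\mathcal C_J$. By (15), success at stage $j$ implies $D(\hat R_j,P_Y)<2^{j-1}\rho$, so $P_Y$ lies in the set used at the next stage.

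On $\mathcal C_j$, Lemma 6 applies with $\Lambda'\lesssim4^j\rho^2\log d$. Given that all earlier stages succeed, (13) and Markov's inequality bound the failure probability of stage $j$ by $\beta2^{-j/2}/8$, once $C$ is large. These bounds sum to less than $\beta/2$. Success at stage $0$ is (14) with $\hat R=\hat R_0$.

The stages use at most $2C\rho^2\log(d)/(\varepsilon^2\gamma^4)+J+1$ individuals. Since $\gamma\le2\wedge(\rho/2)$, we have $J+1\lesssim\rho^2/\gamma^4$. The total is therefore $O(G^2\rho^2\log(d)/\varepsilon^2)$. ∎

### C.2 Proof of Theorem 5 Upper Bound

Constants here may depend on $q$. All the distributions have densities, so hyperplanes and zero sets of non-zero polynomials carry no mass, and the supremum defining $D$ is attained.

**Step 1 (Goodness-of-fit).** We use two published facts.

- For any distribution $P_0$ with a density on $\mathbb R^q$ and any integer $r\ge1$, there is a non-zero polynomial of degree at most $r$ such that each connected component of the complement of its zero set has $P_0$-mass $O(r^{-q})$ (polynomial partitioning; see Guth, 2016).
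- For a non-zero polynomial of degree at most $r$ on $\mathbb R^j$, the complement of its zero set has at most $6(2r)^j$ components (Warren, 1968).

Call the components from the first fact *cells*. By the second fact there are $O(r^q)$ cells, and any hyperplane meets $O(r^{q-1})$ of them. For $r=\lceil C/\rho\rceil$, the cells met by a hyperplane have total $P_0$-mass at most $\rho/2$.

If $D(P,P_0)\ge\rho$, some half-space $E$ has $P(E)-P_0(E)\ge\rho$. Let $E^+$ be the union of the cells that meet $E$. Cells are connected, so each of these lies inside $E$ or meets its boundary. Hence $P(E^+)-P_0(E^+)\ge\rho/2$.

The vectors of cell probabilities are thus at $L_2$-distance at least $c\rho^{1+q/2}$. Lemma 2 with the identity kernel gives $G(\rho)\lesssim\rho^{-q-2}$, uniformly in $A$.

**Step 2 (Interactive mechanisms).** Partition $\mathbb B$ by a grid of side $c\rho/A$. For $P\in\mathcal P_A$, let $\bar P\in\mathcal P_A$ spread the mass of each grid cell uniformly over that cell. The grid cells met by a hyperplane have $U$-mass $O(c\rho/A)$, so $D(P,\bar P)\le\rho/4$ for small $c$. Under $\mathrm H_1$ we therefore have $D(\bar P_X,\bar P_Y)\ge\rho/2$.

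The vectors of cell probabilities form a closed convex class on a finite alphabet, with metric $D(\bar P,\bar P')$. Taking the cell probabilities of $U$ as reference shows that $\Lambda\le\log A$. An individual can draw a uniform point from their own cell, so Step 1 bounds the goodness-of-fit cost of this class. For fixed $\rho$, Theorem 3(i) gives $T_{\mathrm I}(\rho)\lesssim\log A$.

**Step 3 (Non-interactive mechanisms).** Consider the dyadic cubes in $[-1,1]^q$ of side $2^{-j}$, for $0\le j\le J$, where $2^J\asymp A/\rho$. Decompose a half-space into the maximal such cubes that it contains, and a remainder.

There are $O(2^{j(q-1)})$ maximal cubes of side $2^{-j}$, because for $j\ge1$ their parents meet the boundary. The remainder lies in a slab of width $O(2^{-J})$. With a suitable constant in the choice of $J$, it has mass at most $\rho/2$ under every member of $\mathcal P_A$.

On the cubes of side $2^{-J}$, define the kernel
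$$K(x,y)=\sum_{j=0}^Jw_j\,\mathbb 1\{x,y\text{ lie in the same cube of side }2^{-j}\},\qquad w_j=\tfrac14\,2^{-(J-j)/2}.$$
Under $\mathrm H_1$, the Cauchy–Schwarz inequality gives
$$\frac{\rho^2}4\lesssim\|P_X-P_Y\|_K^2\sum_{j=0}^J\frac{2^{j(q-1)}}{w_j}\lesssim2^{J(q-1)}\|P_X-P_Y\|_K^2.$$
Lemma 2 now gives $T_{\mathrm{NI}}(\rho)\lesssim A^{q-1}\rho^{-q-1}$. ∎

## D Technical Lemmata

### D.1 A Regret Bound

The following is the standard guarantee for follow-the-regularised-leader (Shalev-Shwartz, 2012, Chapter 2).

**Lemma 6.** *Let $\mathcal C\subset\mathbb R^d$ be compact and convex. Let $\Phi:\mathcal C\to[0,\Lambda']$ be continuous and $1$-strongly convex with respect to $\|\cdot\|_1$. Given $n$ and $\sigma$, there is a rule choosing $R_i\in\mathcal C$ from $\zeta_1,\dots,\zeta_{i-1}$ such that, for every sequence with $\|\zeta_i\|_\infty\le\sigma$ and every $P\in\mathcal C$,*
$$\sum_{i=1}^n\langle\zeta_i,R_i-P\rangle\le2\sigma(\Lambda'n)^{1/2}.$$

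We use two standard regularisers. On $\mathcal P$, take $\Phi=\mathrm{KL}(\cdot,R)$ with $R$ the minimiser defining $\Lambda$. It is strongly convex by Pinsker's inequality, so $\Lambda'=\Lambda$.

On a subset of the $L_1$-ball with centre $R$ and radius $r$, take
$$\Phi=\frac{e^2\|\cdot-R\|_p^2}{2(p-1)},\qquad p=1+\frac1{\log(3d)}.$$
The function $\|\cdot\|_p^2/\{2(p-1)\}$ is $1$-strongly convex with respect to $\|\cdot\|_p$, and $\|\cdot\|_p\le\|\cdot\|_1\le e\|\cdot\|_p$. So we may take $\Lambda'=4r^2\log(3d)$.

### D.2 Soft Covering for All Mechanisms Simultaneously

For a fixed channel, a random sample from a prior reproduces the output mixture once the logarithm of its size is large compared with the mutual information (Han and Verdú, 1993). In Appendix B.1 the mechanism is chosen after the sample, so we need a uniform version.

**Lemma 7.** *Let $\rho\le1/8$. Let $\pi$ be a prior on a finite family $\{(P_{X,\omega},P_{Y,\omega})\}$ of pairs of distributions on $[d]$, each of which puts mass at least $1-2\rho$ on $x_*$. Let $\omega_1,\dots,\omega_M$ be drawn independently from $\pi$, and let $L\ge2$.*

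*There is a function $S\ge0$ of $\omega_1,\dots,\omega_M$, with $\mathbb ES\le CLd^4M^{-1/2}$, such that every interactive mechanism with $16(N_1+N_2)\rho^2\le d^2$ satisfies*
$$\mathrm{TV}\Big(\frac1M\sum_a\mathbb Q_{\omega_a},\ \mathbb E_\pi\mathbb Q_\omega\Big)\le\frac{I(\omega;\mathbf Z)+1}{\log L}+\frac1{100}+S.$$
*Here $\mathbb Q_\omega$ is the law of the transcript $\mathbf Z$, and the mutual information is computed with $\omega\sim\pi$.*

*Proof.* Put $\eta=4\varepsilon\rho\le1/2$ and $n=\lfloor d^2/\eta^2\rfloor$. Adding individuals who release constants, we may assume that there are exactly $n$ individuals. Write $\hat{\mathbb E}$ for the average over $\omega_1,\dots,\omega_M$.

**Step 1 (The form of the likelihood).** Let $v_\omega\in[0,1]^{2(d-1)}$ list the masses that the two distributions place off $x_*$, divided by $2\rho$. Each half of $v_\omega$ has $L_1$-norm at most one.

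Since $g_i(\cdot,x_*)=0$, the $i$-th view $Z_i$ has density $1+f_i^Tv_\omega$ with respect to $\nu_i$. Here $f_i$ equals $2\rho g_i(Z_i,\cdot)$ on the relevant half and zero on the other. Thus $\|f_i\|_\infty\le\eta$ and $|f_i^Tv_\omega|\le\eta$. The log-likelihood is
$$\lambda(\omega)=F^Tv_\omega+\sum_{i=1}^nh(f_i^Tv_\omega),\qquad F=\sum_if_i,\quad h(x)=\log(1+x)-x.$$
On $[-\eta,\eta]$ we have $|h|\le\eta^2$ and $|h'|\le2\eta$.

Each coordinate of $f_i$ integrates to zero against $\nu_i$. Under $\mathbb Q_\omega$, its conditional mean is therefore at most $\eta^2$ in absolute value, and its conditional variance is at most $\eta^2$. So each coordinate of $F$ has absolute mean at most $n\eta^2+(n\eta^2)^{1/2}\le2d^2$, and $\mathbb E\|F\|_\infty\le4d^3$.

Hence the event $\mathcal E=\{\|F\|_\infty\le400d^3\}$ has probability at least $99/100$ under $\bar{\mathbb Q}=\mathbb E_\pi\mathbb Q_\omega$. On $\mathcal E$ we have $|\lambda(\omega)|\le801d^3$ for all $\omega$. The same bound holds for $\lambda_0=\log\mathbb E_\pi e^{\lambda(\omega)}$. The density of $\mathbb Q_\omega$ with respect to $\bar{\mathbb Q}$ is $W(\omega)=e^{\lambda(\omega)-\lambda_0}$.

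**Step 2 (A uniform law of large numbers).** Let $\mathcal F$ be the class of all functions
$$\omega\mapsto F^Tv_\omega+\sum_{i=1}^nh(f_i^Tv_\omega)-\lambda_0,$$
where now $F$, $f_1,\dots,f_n$ and $\lambda_0$ vary freely, subject to the following constraints:

- $\|F\|_\infty\le400d^3$ and $|\lambda_0|\le801d^3$;
- each $f_i$ is supported on one half and has $\|f_i\|_\infty\le\eta$.

This class does not depend on the mechanism. Define
$$S=\sup_{\varphi\in\mathcal F}\big|(\hat{\mathbb E}-\mathbb E_\pi)(e^\varphi\wedge L)\big|.$$

For a class $\mathcal H$, let $\mathcal R(\mathcal H)=\mathbb E\sup_{\varphi\in\mathcal H}|M^{-1}\sum_a\sigma_a\varphi(\omega_a)|$, with independent Rademacher signs $\sigma_a$. This quantity is subadditive under sums of classes. Composing with a $\kappa$-Lipschitz function that vanishes at zero multiplies it by at most $2\kappa$ (Ledoux and Talagrand, 1991, Theorem 4.12).

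Summing over coordinates, the class $\{f^Tv_\omega:\|f\|_\infty\le1\}$ has $\mathcal R\le2dM^{-1/2}$. Therefore
$$\mathcal R(\mathcal F)\le\big(800d^4+8n\eta^2d+801d^3\big)M^{-1/2}\lesssim d^4M^{-1/2}.$$
The function $x\mapsto(e^x\wedge L)-1$ is $L$-Lipschitz and vanishes at zero. Symmetrisation and one more contraction give $\mathbb ES\lesssim Ld^4M^{-1/2}$.

**Step 3 (Total variation).** The distance in the statement equals $\mathbb E_{\bar{\mathbb Q}}(1-\hat{\mathbb E}W)_+$. Off $\mathcal E$ the integrand is at most one. On $\mathcal E$, since $\mathbb E_\pi W=1$,
$$1-\hat{\mathbb E}W\le1-\mathbb E_\pi(W\wedge L)+S=\mathbb E_\pi(W-L)_++S.$$
Finally, with $\mathbb P$ and $\mathbb E$ referring to the joint law of $\omega\sim\pi$ and $\mathbf Z\sim\mathbb Q_\omega$,
$$\mathbb E_{\bar{\mathbb Q}}\mathbb E_\pi(W-L)_+\le\mathbb P(W>L)\le\frac{\mathbb E(\log W)_+}{\log L}\le\frac{I(\omega;\mathbf Z)+1}{\log L}.$$
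The last step uses $\mathbb E\log W=I(\omega;\mathbf Z)$ and $\mathbb E(\log W)_-=\mathbb E_{\bar{\mathbb Q}}\mathbb E_\pi[W(\log W)_-]\le1/e$. ∎
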